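# The Critical Aperture for Risk Quantization by Magnitude and Propensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The magnitude-propensity pair of Faugeras and Pagès describes a risk by the closest law $(1-p)\delta_0+p\delta_m$ in Wasserstein distance. It is unique for non-negative scalar risks with a log-concave density. We determine how far this extends to risk vectors, in terms of the aperture of the support, that is, the largest angle between two possible loss vectors. For each of Borell's classes of $(-\eta)$-concave laws, $0\le\eta<1/2$, we find the exact critical aperture $\theta_\eta$. It is the same in all dimensions $d\ge2$. Up to and including this aperture, the pair is unique and Lloyd's algorithm converges to it whenever its first step is defined. Under any larger bound on the aperture, some law in the class has a whole segment of optimal magnitudes, with distinct propensities. For log-concave laws, $\theta_0\approx80.1^\circ$, so uniqueness fails in the positive quadrant. The critical aperture tends to zero as $\eta\to1/2$.

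**Keywords:** magnitude-propensity; optimal quantization; uniqueness; convex measures; localization.

## 1 Introduction and outline

Faugeras and Pagès (2021) summarize a loss $X\ge0$ by a magnitude $m_X$ and a propensity $p_X$. These are the location and the weight of the free atom in an optimal two-point quantizer whose other atom is fixed at zero. To serve as a risk measure, the pair must be determined by the law of $X$. Their Theorem 3.6 shows this under strict log-concavity of $x^3f(x)$ and a mild condition at the origin, and their Corollary 3.7 covers log-concave densities $f$. In their Section 5.2(d), they propose to apply the construction to risk vectors. We ask how much of the uniqueness theory survives.

The scalar problem is well understood. Free quantizers of log-concave densities are unique by Trushkin (1982) and Kieffer (1983). Luschgy and Pagès (2015, Appendix A) treat one free point among frozen ones. The equation for $m_X/2$ is the fixed point equation of the mean excess function, which Leonardos and Melolidakis (2018) study in a pricing problem. Bonollo et al. (2025) develop a three-point version for scalar losses. In higher dimension, the closest results known to us concern two free points. Tarpey, Li and Flury (1995) and Nistor and Popescu (2026a) treat elliptical laws, and Nistor and Popescu (2026b) give uniqueness criteria for cuts in a prescribed direction. Here there is no symmetry, and the direction of the cut is part of the unknown.

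The answer depends on the angle under which the support of $X$ is seen from the origin. We work in Borell's classes $\mathcal C_\eta$, $0\le\eta<1/2$. The class $\mathcal C_0$ consists of the log-concave laws, and $\mathcal C_\eta$ allows Pareto tails of index $1/\eta$. An explicit maximization in one variable, given in (9) below, defines an acute angle $\theta_\eta$ with two properties.

- Every law in $\mathcal C_\eta$, other than $\delta_0$, with aperture at most $\theta_\eta$ has exactly one stationary magnitude. This holds in every dimension and needs no further assumption on the dependence between the components (Theorem 3.7).
- In every dimension $d\ge2$, the angle $\theta_\eta$ cannot be increased, even if one only asks for uniqueness of the optimal propensity, and even for absolutely continuous laws (Theorem 3.1).

The paper is organized as follows. Section 2 defines the pair for vectors and examines risks carried by a line, which suggest the formula for $\theta_\eta$. Section 3 first constructs the counterexamples. It then proves that they are the worst possible, by a needle decomposition and a spectral inequality for acute cones. It ends with some consequences, including the exact weight that the aggregate loss must receive in the cost to restore uniqueness on the whole orthant. Section 4 gives numerical values, and Section 5 concludes.

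## 2 The magnitude-propensity approach for risk vectors

### 2.1 Optimal and stationary magnitudes

Let $X$ be a random vector in $\mathbb R^d$ with $0<\mathbb E|X|^2<\infty$. The cheapest transport of $P^X$ onto $\{0,m\}$ sends each point to the nearer atom, at cost $\mathbb E[|X|^2\wedge|X-m|^2]$. Minimizing this cost amounts to maximizing the gain
$$G(m):=\mathbb E[D_m(X)_+],\qquad D_m(x):=2\langle x,m\rangle-|m|^2. \tag{1}$$
Put $H_m:=\{D_m>0\}$ and $p(m):=P(X\in H_m)$. On the open set $U:=\{G>0\}=\{p>0\}$, Lloyd's map is $T(m):=\mathbb E[X\mid X\in H_m]$.

**Definition 2.1.** A magnitude $m$ is *stationary* if $m\in U$ and $T(m)=m$. It is *optimal* if it maximizes $G$, and $(m,p(m))$ is then an optimal pair.

We allow $p(m)=1$, which cannot be avoided for nearly deterministic risks. For $m\in U$, integrating $D_m$ and $D_{T(m)}$ over $H_m$ gives
$$G(m)+p(m)|T(m)-m|^2=p(m)|T(m)|^2\le G(T(m)). \tag{2}$$
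The function $G$ is continuous, and $G(m)\le\mathbb E[|X|^2;|X|>|m|/2]$ tends to zero at infinity. Hence optimal magnitudes exist, and they are stationary by (2).

### 2.2 Tail classes and aperture

**Definition 2.2.** Let $\eta\ge0$. The class $\mathcal C_\eta$ consists of the point masses and of the laws which have a density $f$ on an affine subspace of some dimension $k\ge1$, such that
$$V:=f^{-1/(k+1/\eta)}\quad(\eta>0),\qquad V:=-\log f\quad(\eta=0)$$
is convex. We always choose $f$ upper semicontinuous.

For example, multivariate Student and Pareto densities of tail index $\alpha$, proportional to $(1+|x|^2/\alpha)^{-(d+\alpha)/2}$ and to $(1+\sum_i x_i)^{-d-\alpha}\mathbf 1_{\mathbb R_+^d}$, belong to $\mathcal C_{1/\alpha}$.

We use the following standard facts (Borell 1974, 1975; Bobkov 2007). The class $\mathcal C_\eta$ is that of the $(-\eta)$-concave probability measures. It grows with $\eta$, and it is stable under affine maps, conditioning on convex sets, and weak limits. Its densities are bounded, and its members have a finite second moment when $\eta<1/2$. From now on, $\eta\in[0,1/2)$ is fixed.

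If $P^X\in\mathcal C_\eta$ and $m\in U$, the hyperplane $\partial H_m$ does not contain the support, so it has probability zero. Thus $p$ and $T$ are continuous on $U$.

**Definition 2.3.** The *aperture* of $X$ is the supremum of the angles $\angle(x,y)$ between non-zero points of its support.

Let $K$ be the closed convex cone generated by the support. If the aperture is at most $\theta<\pi/2$, the triangle inequality gives
$$\langle x,y\rangle\ge\cos\theta\,|x||y|\qquad\text{for all }x,y\in K. \tag{3}$$

### 2.3 A simple case: risks carried by a line

Let $X=(1,Z,0,\dots,0)$, abbreviated to $(1,Z)$. Suppose that $Z$ has a density $f$ which is positive and continuous on an interval with right endpoint $b\le\infty$ and vanishes elsewhere. For $t<b$, set
$$\overline F(t):=P(Z>t),\qquad e(t):=\mathbb E[Z-t\mid Z>t],$$
$$r(t):=\frac{f(t)e(t)}{\overline F(t)},\qquad \Psi(t):=\overline F(t)\big(1+(t+e(t))^2\big).$$
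The function $\Psi$ is constant to the left of the support. Inside the support,
$$e'(t)=r(t)-1,\qquad \Psi'(t)=f(t)\big(e(t)^2-1-t^2\big). \tag{4}$$
If $m\in U$ and $m_2>0$, then $X\in H_m$ means $Z>t(m):=(|m|^2-2m_1)/(2m_2)$, and (2) becomes
$$G(m)=\Psi(t(m))-p(m)|T(m)-m|^2. \tag{5}$$
When $m=(1,m_2)$, the relation $t(m)=t$ is equivalent to $m_2=t+\sqrt{1+t^2}$. So this magnitude is stationary exactly when $e(t)=\sqrt{1+t^2}$.

**Example 1 (Student's law with two degrees of freedom).** The function $\omega(t):=(1+t^2)^{-3/2}$ satisfies
$$\int_t^\infty\omega(s)\,ds=1-\frac{t}{\sqrt{1+t^2}},\qquad\int_t^\infty s\,\omega(s)\,ds=\frac1{\sqrt{1+t^2}}. \tag{6}$$
Hence $e(t)=\sqrt{1+t^2}$ for all $t$, and every threshold is stationary. An analogous degeneracy for two free points underlies the characterization of this law by Nevzorov, Balakrishnan and Ahsanullah (2003). The law has infinite variance and aperture $\pi$. We shall keep a short piece of it and replace its right tail.

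At a point $t$, put $w=\sqrt{1+t^2}$. A replacement tail on $[t,b]$ must have $e(t)=w$ and, to join continuously, $r(t)=1+t/w$. The angle that it uses is expressed through
$$\Lambda(r,q):=\frac{(r-q)_+}{\sqrt{r(2-r)}}=\Big(1-\frac qr\Big)_+\sqrt{\frac r{2-r}},\qquad0<r<2,\ q\ge0.$$
This function is non-decreasing in $r$ and non-increasing in $q$. For $b\ge t+w$,
$$\Lambda\Big(1+\frac tw,\,1-\frac w{b-t}\Big)=\Big(\frac{1+tb}{b-t}\Big)_+=\Big(\cot\angle\big((1,t),(1,b)\big)\Big)_+, \tag{7}$$
with the obvious limit when $b=\infty$.

### 2.4 The critical aperture

The best replacement tails are truncated generalized Pareto laws. Restrict the density $(1+\eta t)^{-1-1/\eta}$, or $e^{-t}$ if $\eta=0$, to $[0,\tau]$. With $S:=(1+\eta\tau)^{-1/\eta}$, or $S:=e^{-\tau}$, its mass and first moment are
$$M_0=1-S,\qquad M_1=\frac{1-S-\tau S}{1-\eta}.$$
Let $g_\tau$ be the corresponding probability density, rescaled to have mean one. Its support is $[0,\ell_\tau]$, and we set
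$$\ell_\tau=\frac{\tau M_0}{M_1},\qquad q_\tau:=1-\frac1{\ell_\tau},\qquad r_\tau:=g_\tau(0)=\frac{M_1}{M_0^2},\qquad\sigma_\tau:=-\frac{g_\tau'(0)}{g_\tau(0)}=(1+\eta)\frac{M_1}{M_0}. \tag{8}$$

**Lemma 2.4.** The range of $\tau\mapsto\ell_\tau$ is $(2,\infty)$. The number $r_\tau$ increases strictly from $1/2$ to $1/(1-\eta)$. Moreover, $\sigma_\tau>2r_\tau-1$.

*Proof.* The density is strictly decreasing, so $\tau M_0>2M_1$, that is, $\ell_\tau>2$. As $\tau\to0$, $g_\tau$ tends to the uniform density on $[0,2]$. As $\tau\to\infty$, we have $M_0\to1$ and $M_1\to1/(1-\eta)$. It remains to compute
$$\frac{dr_\tau}{d\tau}=\frac{M_0'\,(\tau M_0-2M_1)}{M_0^3}>0,\qquad\sigma_\tau-2r_\tau+1=\frac{S\,(\tau M_0-2M_1)}{M_0^2}>0.\qquad\square$$

**Definition 2.5.** The *critical aperture* $\theta_\eta\in(0,\pi/2)$ is given by
$$\cot\theta_\eta:=\sup_{\tau>0}\frac{r_\tau-q_\tau}{\sqrt{r_\tau(2-r_\tau)}}. \tag{9}$$

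The supremum is finite by Lemma 2.4. It is positive because, as $\tau\to\infty$, we have $r_\tau-q_\tau\to\eta/(1-\eta)$ if $\eta>0$, and $r_\tau-q_\tau\sim1/\tau$ if $\eta=0$.

## 3 Theoretical analysis

### 3.1 Non-uniqueness above the critical aperture

**Theorem 3.1.** Let $0\le\eta<1/2$, $d\ge2$ and $\theta>\theta_\eta$. Among the bounded random vectors in $(0,\infty)^d$ with law in $\mathcal C_\eta$ and aperture less than $\theta$, there are:

i) one carried by a segment, whose optimal magnitudes form a non-degenerate segment and whose optimal propensities fill an interval $[p_0,1]$ with $p_0<1$;

ii) one with a density on $\mathbb R^d$, which has two optimal pairs with distinct propensities in $(0,1)$.

*Proof.* We may assume $\theta<\pi/2$. The problem is invariant under orthogonal maps, and the open orthant contains pairs of vectors making any acute angle. A segment of aperture less than $\theta$, together with a small neighborhood, can therefore be moved into the open orthant. So we work in the coordinates of Section 2.3.

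i) Choose $\tau$ with $\Lambda(r_\tau,q_\tau)>\cot\theta$, and define $a,w,b$ by
$$w=\sqrt{1+a^2},\qquad a/w=r_\tau-1,\qquad b=a+\ell_\tau w.$$
By Lemma 2.4, $-1/\sqrt3<a<\eta/\sqrt{1-2\eta}$. By (7), $\angle((1,a),(1,b))<\theta$. Choose $a_0\in(-1/\sqrt3,a)$ such that $\angle((1,a_0),(1,b))<\theta$. Let $X=(1,Z)$, where the density $f$ of $Z$ is proportional to
$$\omega(t)\ \text{ on }[a_0,a],\qquad\frac{\omega(a)}{r_\tau}\,g_\tau\Big(\frac{t-a}w\Big)\ \text{ on }[a,b]. \tag{10}$$

*The law is in $\mathcal C_\eta$.* On $[a_0,a]$, the second derivative of the function $V$ of Definition 2.2 has the sign of $1+\eta-(1-2\eta)t^2$, which is positive. On $[a,b]$, $V$ is affine. At $a$, the density is continuous and its logarithmic derivative jumps from $-3(r_\tau-1)/w$ to $-\sigma_\tau/w$. The jump is downward, since $\sigma_\tau>2r_\tau-1>3(r_\tau-1)$. Hence $V$ is convex.

*The function $\Psi$.* The second piece of (10) has mass $\omega(a)w/r_\tau=1-a/w$ and mean $a+w$. By (6), these are the mass and mean of $\omega$ on $[a,\infty)$. Therefore $e(t)=\sqrt{1+t^2}$ on $[a_0,a]$.

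For $t\in(a,b)$, the excess of $Z$ over $t$, rescaled to mean one, has density $g_{\tau'}$ for some $\tau'<\tau$. Thus $r(t)=r_{\tau'}<r_\tau$, and (4) gives
$$e(t)<w+\frac aw(t-a)\le\sqrt{1+t^2}.$$
So $\Psi$ equals a constant $\Psi_*$ on $(-\infty,a]$ and decreases strictly on $[a,b)$. Since $\mathbb EZ=a_0+\sqrt{1+a_0^2}>1/\sqrt3$, we have $\Psi_*=1+(\mathbb EZ)^2>4/3$.

*The optimal magnitudes.* A stationary magnitude has the form $(1,m_2)$ with $m_2\in[a_0,b]$. If $m_2\le0$, its gain is $p(m)|m|^2<4/3$. If $m_2>0$, its gain is $\Psi(t(m))$, and $t(m)\le a_0$ forces $m=\mathbb EX$. It follows that the optimal pairs are exactly
$$m=\big(1,\;t+\sqrt{1+t^2}\big),\qquad p=\overline F(t),\qquad a_0\le t\le a.$$

ii) Choose disjoint compact intervals $I_0,I_1\subset(a_0,a)$ and non-zero smooth functions $\chi_0,\chi_1\ge0$ supported in them. For $s\in[0,1]$, put
$$\chi_s:=(1-s)\chi_0+s\chi_1,\qquad f_s:=f+\chi_s''.$$
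Recall that $V''>0$ on $[a_0,a]$. If $\chi_0,\chi_1$ are small in $C^4$ norm, every $f_s$ is therefore a probability density in $\mathcal C_\eta$. Let $\mu_s$ be the corresponding law of $(1,Z)$. Two integrations by parts show that its gain is
$$G_s(m)=G(m)+2m_2\,\chi_s(t(m))\qquad(m_2>0).$$
Hence $\max G_s>\Psi_*$. As in i), a maximizer has $m_2>0$, and so it satisfies $\chi_s(t(m))>0$.

The survival function is unchanged at the endpoints of $I_0$ and $I_1$. So all optimal propensities of $\mu_s$ lie in $\overline F(I_0)\cup\overline F(I_1)$. They lie in the first set when $s=0$, and in the second when $s=1$. Let $J_0,J_1\subset(0,1)$ be disjoint compact neighborhoods of these two sets.

Now thicken the segment to the cylinder of points $(1,t)+y$, where $t\in[a_0,b]$, $y$ is orthogonal to the segment, and $|y|\le1/n$. Let $\mu_{s,n}$ have density on this cylinder proportional to
$$\big(f_s(t)^{-\eta/(1+\eta)}+n^2|y|\big)^{-d-1/\eta}\quad(\eta>0),\qquad f_s(t)\quad(\eta=0).$$
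This law is in $\mathcal C_\eta$ and depends continuously on $s$. Since $\int_{\mathbb R^{d-1}}(V+|y|)^{-d-1/\eta}dy$ is a constant multiple of $V^{-1-1/\eta}$, we have $\mu_{s_n,n}\to\mu_s$ weakly whenever $s_n\to s$.

Along any weakly convergent sequence of the laws $\mu_{s,n}$, the supports stay bounded and the gains converge uniformly. The limit law does not charge $\partial H_m$ when $m$ is optimal. Hence limit points of optimal pairs are optimal pairs.

Fix $n$ large. By the last observation and compactness, for every $s$ the aperture of $\mu_{s,n}$ is less than $\theta$ and its optimal propensities lie in $J_0\cup J_1$. They lie in $J_0$ for $s=0$ and in $J_1$ for $s=1$. The two sets
$$\{s\in[0,1]:\mu_{s,n}\text{ has an optimal propensity in }J_i\},\qquad i=0,1,$$
are closed, non-empty, and cover $[0,1]$. Therefore they intersect. $\square$

### 3.2 Three tools

We now show that no law, in any dimension, loses uniqueness at a smaller aperture. The first tool says that the tails used in (10) are extremal on the line.

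**Lemma 3.2 (One-dimensional inequality).** Let $g$ be the density of a law in $\mathcal C_\eta$ with mean one, carried by $[0,\ell]$, where $\ell\le\infty$. Put $q=1-1/\ell$ and suppose $r:=g(0+)>0$. Then
$$r\le2q^2,\qquad r\le\frac1{1-\eta},\qquad\Lambda(r,q)\le\cot\theta_\eta.$$

*Proof.* Let $\tilde g$ be a positive probability density on $[0,\ell')$, $\ell'\ge\ell$, with mean one. Suppose that its function $\tilde V$ in Definition 2.2 is affine for some parameter $\eta'\ge\eta$. We claim that $r\le\tilde g(0)$.

Indeed, $g$ also belongs to $\mathcal C_{\eta'}$, so $\{g>\tilde g\}=\{V-\tilde V<0\}$ is an interval. If $r>\tilde g(0)$, this interval starts at $0$. It ends at a finite point $t_0$, since both densities integrate to one. Then $\int(t-t_0)(g-\tilde g)\,dt<0$, which contradicts the equality of the masses and of the means.

The choice $\tilde g(t)=2q^2(1+(2q-1)t)^{-3}$ on $[0,\ell)$, with $\eta'=1/2$, gives the first bound. The untruncated generalized Pareto density with mean one gives the second.

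For the third bound there are three cases. If $\ell\le2$, then $r\le2q^2\le q$ and $\Lambda(r,q)=0$. If $2<\ell<\infty$, choose $\tau$ with $\ell_\tau=\ell$. Then $r\le r_\tau$ and $\Lambda(r,q)\le\Lambda(r_\tau,q_\tau)$. If $\ell=\infty$, then $\Lambda(r,1)\le\Lambda(1/(1-\eta),1)=\lim_{\tau\to\infty}\Lambda(r_\tau,q_\tau)$. $\square$

The second tool is the needle decomposition, due to Payne and Weinberger (1960), Gromov and Milman (1987), and Lovász and Simonovits (1993). We recall their bisection argument in the form that we need.

**Lemma 3.3 (Needles).** Let $Y$ have its law in $\mathcal C_\eta$, and let $\varphi$ be affine with $\mathbb E\varphi(Y)=0$. There is a $\sigma$-field $\mathcal F$ such that, almost surely, the conditional law $N$ of $Y$ given $\mathcal F$ belongs to $\mathcal C_\eta$, is carried by a line, and satisfies $\int\varphi\,dN=0$.

*Proof.* Identify the affine hull of the support with $\mathbb R^k$. We may assume $k\ge2$. Enumerate the flats $\{y_i=\alpha,\ y_j=\beta\}$ with $i<j$ and $\alpha,\beta$ rational.

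Starting from $\mathbb R^k$, we build nested finite partitions into convex cells $C$ with $\mathbb E[\varphi(Y);Y\in C]=0$. At step $n$, rotate a half-space $H$ about the $n$-th flat. For each cell $C$, the quantity $\mathbb E[\varphi(Y);Y\in C\cap H]$ is continuous in the angle and changes sign after a half-turn. Cut $C$ at an angle where it vanishes.

Let $C_n$ be the cell containing $Y$ after step $n$, and let $\mathcal F$ be generated by all the $C_n$. By martingale convergence, $P^Y(\cdot\mid C_n)$ converges weakly to $N$ almost surely, and $\mathbb E[\varphi(Y)\mid\mathcal F]=0$. In particular, $N\in\mathcal C_\eta$.

The law $N$ is carried by the convex set $\bigcap_nC_n$. By construction, no rational point is interior to the projection of this set on a coordinate plane. So the set has dimension at most one. $\square$

The needles have different directions and barycenters. The third tool will let us recombine them without loss.

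**Lemma 3.4 (A spectral inequality for acute cones).** Let $K$ be a closed convex cone satisfying (3) with $0<\theta<\pi/2$. Let $\nu$ be a finite, compactly supported measure on $K$ such that $A:=\int xx^\top d\nu$ has operator norm one.

i) There is $\xi\in K\setminus\{0\}$ with $A\xi=\xi$.

ii) If $z\in K\setminus\{0\}$ and $v\perp z$, then $\langle v,Av\rangle\le\sin^2\theta\,|v|^2$. If equality holds with $v\ne0$, then $\nu$ charges an open ray making the angle $\theta$ with $z$.

*Proof.* For a unit vector $v$, put $\rho:=\langle v,Av\rangle$ and $y_\pm:=\int\langle x,v\rangle_\pm\,x\,d\nu\in K$. Then $Av=y_+-y_-$. For any unit vector $u$, the Cauchy–Schwarz inequality gives $\int|\langle x,v\rangle|\langle x,u\rangle\,d\nu\le\sqrt\rho$. Hence
$$|y_++y_-|^2\le\rho. \tag{11}$$

i) This is the Perron–Frobenius property. Take $v$ with $Av=v$. Then (11) reads $1+4\langle y_+,y_-\rangle\le1$. By (3), one of $y_\pm$ vanishes, so $v$ or $-v$ lies in $K$.

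ii) Assume $|z|=|v|=1$. Changing the sign of $v$ if necessary, assume $\alpha:=|y_+|\ge\beta:=|y_-|$. Put $t:=(\alpha\cos\theta-\beta)_+$. Since $v\perp z$, we have $\rho=\langle y_+-y_--tz,v\rangle$. By (3),
$$
\begin{aligned}
\rho^2\le|y_+-y_--tz|^2&\le\alpha^2+(\beta+t)^2-2\alpha(\beta+t)\cos\theta\\
&=\alpha^2\sin^2\theta+(\beta-\alpha\cos\theta)_+^2\\
&\le(\alpha^2+\beta^2)\sin^2\theta\\
&\le(\rho-2\alpha\beta\cos\theta)\sin^2\theta.
\end{aligned}
$$
The third line uses $\beta\le\alpha$ and $1-\cos\theta\le\sin\theta$. The fourth uses (3) and (11). Thus $\rho\le\sin^2\theta$.

In case of equality, $\beta=0<\alpha$, so $t>0$, and the first line forces $\langle y_+,z\rangle=\alpha\cos\theta$. On the other hand,
$$\langle y_+,z\rangle\ge\cos\theta\int\langle x,v\rangle_+|x|\,d\nu\ge\alpha\cos\theta.$$
So the triangle inequality is an equality. Almost every $x$ with $\langle x,v\rangle>0$ therefore lies on the ray through $y_+$, and this ray makes the angle $\theta$ with $z$. $\square$

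### 3.3 Uniqueness up to the critical aperture

Throughout this section, $\theta=\theta_\eta$, the law of $X$ is in $\mathcal C_\eta\setminus\{\delta_0\}$, and its aperture is at most $\theta$. We write $K$ for the cone in (3) and $W$ for the affine hull of the support.

#### 3.3.1 Second-order behavior of the gain

Let $m$ be stationary. After a rotation and a dilation, $m=2e_1$ and $H_m=\{x_1>1\}$. Since $m\in K$, (3) gives
$$|x|\le x_1/\cos\theta\qquad\text{on }K. \tag{12}$$

**Lemma 3.5.** Suppose that $x_1$ is not constant on $W$. There is a finite measure $\nu$ on $\operatorname{supp}P^X\cap\{x_1=1\}$, without atoms if $\dim W\ge2$, such that:

i) for every bounded continuous $\phi$,
$$\int\phi\,d\nu=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\,\mathbb E\big[\phi(X)\mathbf 1_{X_1\le1+\varepsilon}\,\big|\,X_1>1\big];$$

ii) if $A:=\frac12\int xx^\top d\nu$ has norm less than one, then $m$ is a strict local maximum of $G$.

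*Proof.* Choose $u$ parallel to $W$ with $u_1=1$. Write the points of $W$ as $y+hu$, with $y\in W_1:=W\cap\{x_1=1\}$. Normalize the Lebesgue measure $dy$ on $W_1$, a point mass if $\dim W=1$, so that $P^X=f(y+hu)\,dy\,dh$. Set $\nu(dy):=f(y)\,dy/p(m)$.

i) We claim that $f(y+hu)\to f(y)$ as $h\downarrow0$, for almost every $y$. If $f(y)=0$, this follows from upper semicontinuity. Suppose that $y$ is interior to $\{f>0\}\cap W_1$ in $W_1$. The convex set $\{f>0\}$ meets $H_m$, so it contains $y+hu$ for small $h>0$. The lower semicontinuous convex function $V$ is continuous along this segment, which gives the claim at $y$. The remaining points lie on the boundary of a convex set and are negligible. Since $f$ is bounded, (12) and dominated convergence give i).

ii) By stationarity,
$$G(m+v)-G(m)=-p(m)|v|^2+\mathbb E\big[|D_{m+v}(X)|;\,X\in H_m\triangle H_{m+v}\big].$$
Moreover,
$$D_{m+v}(y+hu)=(4+2\langle u,v\rangle)h+2\langle y-m,v\rangle-|v|^2.$$
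For small $v$, (12) shows that the points of $K$ in the symmetric difference have $|h|\le C|v|$, with $y$ in a fixed bounded set $B$. Integrating first in $h$, we bound the last expectation by
$$\int_B\frac{(2\langle y-m,v\rangle-|v|^2)^2}{8+4\langle u,v\rangle}\sup_{|h|\le C|v|}f(y+hu)\,dy=\frac{p(m)}2\int\langle y-m,v\rangle^2\,\nu(dy)+o(|v|^2).$$
Here we used upper semicontinuity and dominated convergence. For $y\in W_1$, the vector $y-m$ is the reflection of $y$ in $\{x_1=0\}$. Therefore
$$G(m+v)-G(m)\le-p(m)(1-\|A\|)|v|^2+o(|v|^2).\qquad\square$$

When $d=1$, the condition $\|A\|<1$ is condition (13) of Faugeras and Pagès (2021).

**Proposition 3.6.** Every stationary magnitude is a strict local maximum of $G$.

*Proof.* Normalize $m=2e_1$. If $x_1$ is constant on $W$, it equals $2$ there, and the support is bounded by (12). For $m'$ near $m$, the support then lies in $H_{m'}$, and $G(m')=G(m)-|m'-m|^2$. We may thus assume that Lemma 3.5 applies and that $\lambda:=\|A\|\ge1$.

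*Step 1: decomposition of $\nu$.* Apply Lemma 3.3 to the law of $X$ given $X_1>1$, with $\varphi(y)=y_1-2$. Almost surely, the needle $N$ is carried by $K$, and the height $h=y_1-1$ is positive with mean one under $N$. The barycenter $c$ of $N$ satisfies $c_1=2$ and $\mathbb Ec=m$.

We attach a triple $(r,q,x)$ to each needle. Suppose that $h$ has a density $g$ under $N$ with $g(0+)>0$, and let $\ell\le\infty$ be the right endpoint of its support. Then set $r=g(0+)$ and $q=1-1/\ell$, and let $x$ be the endpoint of the needle at height zero. For all other needles, set $r=q=0$ and $x=e_1$. In both cases,
$$x\in K,\qquad x_1=1,\qquad c-qx\in K. \tag{13}$$
To see the last property in the first case, note that $x+h(c-x)\in K$ for $0<h<\ell$. Divide by $h$ and let $h\to\ell$.

Whenever the height has a density $g$, we have $g\le4$ on $(0,1/2)$. Indeed, for $t<1/2$ the mean excess over $t$ is at least $1/2$, and Lemma 3.2 bounds the initial density of the normalized excess by $2$. So Lemma 3.5 i) and dominated convergence give $\int\phi\,d\nu=\mathbb E[r\phi(x)]$. In particular,
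$$A=\tfrac12\mathbb E[r\,xx^\top].$$

*Step 2: recombination.* Put $\tilde A:=A/\lambda$, $\tilde r:=r/\lambda$ and $\delta:=(\tilde r-q)_+$. Lemma 3.2 and the monotonicity of $\Lambda$ give
$$\delta\le\cot\theta\,\sqrt{\tilde r(2-\tilde r)}. \tag{14}$$
Define
$$z:=\tfrac12\mathbb E\big[c-\min(\tilde r,q)\,x\big]=(I-\tilde A)e_1+\tfrac12\mathbb E[\delta x].$$
By (13), $z\in K$ and $z_1\ge1/2$.

Lemma 3.4 i), applied to $\nu/(2\lambda)$, provides $\xi\in K\setminus\{0\}$ with $\tilde A\xi=\xi$. Since $\langle\xi,z\rangle>0$, some vector $v=e_1-t\xi$ is orthogonal to $z$. As $(I-\tilde A)\xi=0$, we have
$$\beta:=\langle v,(I-\tilde A)v\rangle=\langle v,(I-\tilde A)e_1\rangle=\langle e_1,(I-\tilde A)e_1\rangle=\tfrac12\mathbb E[2-\tilde r]>0.$$
In particular, $v\neq0$. Now use $\langle v,z\rangle=0$, then (14) and the Cauchy–Schwarz inequality:
$$\beta=-\tfrac12\mathbb E[\delta\langle x,v\rangle]\le\cot\theta\,\sqrt{\beta}\,\sqrt{\langle v,\tilde Av\rangle}.$$
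It follows that
$$|v|^2=\beta+\langle v,\tilde Av\rangle\le(1+\cot^2\theta)\langle v,\tilde Av\rangle=\frac{\langle v,\tilde Av\rangle}{\sin^2\theta}.$$
So equality holds in Lemma 3.4 ii). Since $\nu$ is carried by $\{x_1=1\}$, it has an atom $x^*$ making the angle $\theta$ with $z$.

*Step 3: the equality case.* The existence of an atom forces $W$ to be a line. The cone $K$ contains $x^*$ and $z$ and has aperture at most $\theta$. It is therefore the planar sector spanned by these two vectors. Hence $0\notin W$, and $x^*$ is an endpoint of the support.

Change coordinates by a rotation and a dilation so that $X=(1,Z)$, where the support of $Z$ has endpoints $a<b\le\infty$ and $x^*=(1,a)$. The open half-line $W\cap H_m$ starts at $x^*$ and has positive probability. Thus $m_2>0$, $t(m)=a$, $m=\mathbb EX$, and $e(a)=\sqrt{1+a^2}$.

Let $\Delta(t):=e(t)-\sqrt{1+t^2}$. Suppose that $\Delta(t)\ge0$ at some $t\in(a,b)$, and put $w=\sqrt{1+t^2}$. Apply Lemma 3.2 to the normalized excess over $t$, and use (7) together with $\angle((1,t),(1,b))<\theta$. This gives
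$$\Lambda\Big(r(t),1-\frac{e(t)}{b-t}\Big)\le\cot\theta<\Lambda\Big(1+\frac tw,1-\frac w{b-t}\Big).$$
Since $e(t)\ge w$, monotonicity of $\Lambda$ forces $r(t)<1+t/w$. By (4), this means $\Delta'(t)<0$.

We have shown that $\Delta'<0$ wherever $\Delta\ge0$ on $(a,b)$. If $\Delta(t_1)\ge0$ for some $t_1\in(a,b)$, then, since $\Delta(a)=0$, the function $\Delta$ would have a positive interior maximum on $[a,t_1]$. This is impossible. So $\Delta<0$ on $(a,b)$, and $\Psi$ decreases strictly on $[a,b)$.

Finally, let $m'\ne m$ be close to $m$. If $t(m')>a$, then (5) gives $G(m')<\Psi(a)=G(m)$. If $t(m')\le a$, then $T(m')=m$ and $G(m')=G(m)-|m'-m|^2$. $\square$

#### 3.3.2 Main uniqueness result

We pass from local to global by a mountain pass argument, as Luschgy and Pagès (2015) do on the line. Lloyd's map serves as the deformation.

**Theorem 3.7.** Let $0\le\eta<1/2$ and $d\ge1$. Let $X$ be a random vector in $\mathbb R^d$, not almost surely zero, with law in $\mathcal C_\eta$ and aperture at most $\theta_\eta$.

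i) There is exactly one stationary magnitude $m_X$. In particular, the optimal pair $(m_X,p_X)$ is unique.

ii) For every $m$ with $p(m)>0$, the iterates $T^n(m)$ converge to $m_X$.

*Proof.* i) The set $U$ is the union of the open balls with center $x$ and radius $|x|$, where $x$ ranges over the non-zero points of the support. These points form a convex set, so $U$ is path connected.

Suppose that $m^0\ne m^1$ are both stationary. Consider the levels $\alpha>0$ for which they lie in the same connected component $C_\alpha$ of the compact set $\{G\ge\alpha\}$. Such levels exist, and we let $\alpha_*$ be their supremum. The nested intersection $C:=\bigcap_{0<\alpha<\alpha_*}C_\alpha$ is compact and connected. It contains $m^0$ and $m^1$, and $G\ge\alpha_*$ on $C$.

The set $T(C)$ is also compact and connected, and it contains $m^0$ and $m^1$. By the definition of $\alpha_*$, there is $m\in C$ with $G(T(m))\le\alpha_*$. By (2), $m$ is stationary and $G(m)=\alpha_*$. Proposition 3.6 then makes $m$ an isolated point of $C$. This contradicts the connectedness of $C$.

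ii) By (2), the gains of the iterates are non-decreasing. The iterates therefore stay in a compact subset of $U$, and every limit point $m'$ satisfies $G(T(m'))=G(m')$. By (2) again, $m'$ is stationary, so $m'=m_X$. $\square$

### 3.4 Discussion and consequences

The critical aperture closes precisely as the classes approach infinite variance.

**Proposition 3.8.** For $0<\eta<1/2$,
$$2\sqrt{1-2\eta}\le\tan\theta_\eta\le\frac{\sqrt{1-2\eta}}\eta.$$
In particular, $\theta_\eta\sim2\sqrt{1-2\eta}$ as $\eta\to1/2$.

*Proof.* Letting $\tau\to\infty$ in (9) gives $\cot\theta_\eta\ge\eta/\sqrt{1-2\eta}$. Conversely, Lemma 3.2 gives $q_\tau\ge\sqrt{r_\tau/2}$ and $r_\tau\le1/(1-\eta)$. Hence
$$\Lambda(r_\tau,q_\tau)\le\frac{\sqrt{r_\tau}-1/\sqrt2}{\sqrt{2-r_\tau}}\le\frac{1-\sqrt{(1-\eta)/2}}{\sqrt{1-2\eta}}\le\frac1{2\sqrt{1-2\eta}}.\qquad\square$$

For a vector of non-negative losses, the aperture condition can be met in two natural ways. The components may have comparable sizes, or the cost may give some weight to the aggregate loss. In both cases we obtain the exact constant.

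**Corollary 3.9.** Let $0\le\eta<1/2$. Consider random vectors in $\mathbb R_+^d$, not almost surely zero, with law in $\mathcal C_\eta$.

i) Put $R_\eta:=(1+\sin\theta_\eta)/\cos\theta_\eta$. If $\max_iX_i\le R_\eta\min_iX_i$ almost surely, the optimal pair is unique. This is false for every larger constant, already when $d=2$.

ii) Let $d\ge2$ and $0\le\gamma<1$. Replace the squared Euclidean norm in the cost by
$$|x|_\gamma^2:=(1-\gamma)\sum_ix_i^2+\gamma\Big(\sum_ix_i\Big)^2.$$
The optimal pair is unique for all such vectors if and only if $\gamma\ge\cos\theta_\eta$.

*Proof.* i) For $x,y\in[1,R]^d$, sum the inequalities $(Rx_i-y_i)(Ry_i-x_i)\ge0$. This yields the classical Pólya–Szegő bound $\cos\angle(x,y)\ge2R/(1+R^2)$. The right side equals $\cos\theta_\eta$ when $R=R_\eta$, so Theorem 3.7 applies. If $R>R_\eta$, the sector spanned by $(1,R)$ and $(R,1)$ has opening larger than $\theta_\eta$. It contains a rotated copy of an example from Theorem 3.1.

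ii) For the Euclidean structure $|\cdot|_\gamma$, the coordinate vectors have norm one and pairwise scalar products $\gamma$. So the orthant has aperture $\arccos\gamma$. The class $\mathcal C_\eta$ is affine invariant, and Theorem 3.7 gives uniqueness when $\arccos\gamma\le\theta_\eta$. Otherwise, the sector spanned by two coordinate vectors contains an isometric copy of an example from Theorem 3.1 i). $\square$

**Remark 1 (Portfolios).** Faugeras and Pagès also suggest reducing a risk vector to its portfolios $\langle\beta,X\rangle$, with $\beta$ in the unit simplex. In the examples of Theorem 3.1, every portfolio has a unique pair, by Theorem 3.7 with $d=1$. Uniqueness for all portfolios therefore does not imply uniqueness for the vector.

**Remark 2 (The scalar hypotheses).** On the half-line, the classes $\mathcal C_\eta$ and the condition on $x^3f(x)$ are different extensions of log-concavity. The former cover Pareto laws with finite variance. The latter covers Gamma laws with shape parameter less than one.

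## 4 Numerical illustrations

Evaluating (9) numerically gives the following rounded values. They are not used in any proof.

| Class | Aperture $\theta_\eta$ | Ratio $R_\eta$ | Weight $\cos\theta_\eta$ |
|---|---|---|---|
| $\eta=0$ (log-concave) | $80.1^\circ$ | $11.5$ | $0.172$ |
| $\eta=1/4$ (tail index $4$) | $68.1^\circ$ | $5.2$ | $0.372$ |
| $\eta=1/3$ (tail index $3$) | $59.4^\circ$ | $3.7$ | $0.509$ |
| $\eta\to1/2$ | $0^\circ$ | $1$ | $1$ |

**Example 2 (A log-concave risk in the quadrant).** Take $\eta=0$ and $\tau=4$ in (10). Then $a\approx-0.0575$ and $b\approx4.272$. With $a_0=-0.23$, the aperture is about $89.8^\circ$, so a rotation places the law in the open quadrant. The optimal magnitudes are the points $(1,m_2)$ with $m_2$ running from about $0.796$ to $0.944$. Along this segment, the propensity falls from $1$ to about $0.864$, while the gain remains about $1.634$. As $a_0\uparrow a$, the segment shrinks and the aperture decreases to about $80.1^\circ$.

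## 5 Conclusion

### 5.1 Summary

For $0\le\eta<1/2$ and $d\ge2$, every non-zero risk vector with law in $\mathcal C_\eta$ and aperture at most $\theta$ has a unique magnitude-propensity pair if and only if $\theta\le\theta_\eta$. The extremal examples are carried by a segment, and join a piece of Student's density to a truncated generalized Pareto tail. The spectral inequality of Lemma 3.4 is the reason why additional dimensions do not lower the threshold.

### 5.2 Perspective: other variants of risk quantization

(a) *Two magnitudes.* For codebooks $\{0,m^1,m^2\}$ in dimension $d\ge2$, no positive aperture guarantees uniqueness. Take the uniform law on a unit ball far from the origin. An optimal codebook has a point within distance one of the ball, so the origin is never used. The two magnitudes then form an optimal free quantizer, and so do all their rotations about the center of the ball.

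(b) *Convex bodies.* Uniform laws on convex bodies of a fixed dimension form a smaller class than $\mathcal C_0$. By Theorem 3.7, their critical aperture is at least $\theta_0$. We have not determined its exact value.
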